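# THE RANGE OF LAGRANGIAN DUALITY FOR THE GENERALIZED EQUILIBRIUM PROBLEM

Claude

*Autonomous unpublished manuscript*

**Résumé**

Nous caractérisons, sur les ensembles compacts de prix, les applications duales des problèmes d'équilibre monotones⁺. Avec deux contraintes, elles forment, au signe près, une sous-classe stricte des applications monotones⁺. Avec trois contraintes, l'une d'elles, lisse sur une boule, ne provient d'aucune inéquation variationnelle monotone⁺ univoque en dimension finie.

**Abstract**

We characterize, on compact sets of prices, the dual mappings of monotone⁺ equilibrium problems. With two constraints they form, up to sign, a proper subclass of the monotone⁺ mappings. With three constraints, we construct a strongly monotone problem whose dual mapping is smooth on a ball and cannot be reproduced there by any finite-dimensional, single-valued, monotone⁺ variational inequality.

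**Keywords:** Equilibrium problem, dual mapping, paramonotonicity, cyclic monotonicity, lower bounds.

## 1 Introduction

Marcotte and Zhu [14] attach a dual mapping to an equilibrium problem with conic constraints. They show that its negative is monotone if the bifunction is monotone, monotone⁺ if the bifunction is monotone⁺, and co-coercive if the bifunction is strongly monotone and the constraints are Lipschitz. To ask how far these results can be improved is to ask which mappings occur as duals. The answer is classical for convex programs (Rockafellar [16], Afriat [1]). In the first and third cases above, it follows from the representation of monotone operators by bifunctions (Krauss [12], Hadjisavvas and Khatibzadeh [9]). Monotone⁺, or paramonotone, mappings have their own calculus and duality theory (Iusem [10], Edwards [7], Bauschke et al. [3], [4], [5]). To our knowledge, that literature decides neither which of them come from monotone⁺ bifunctions, nor whether bifunctions produce more duals than variational inequalities do.

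We answer both questions on compact sets of prices. Section 3 characterizes the duals of monotone⁺ problems and gives a polynomial test for finite data. The resulting condition is strictly stronger than the conclusion of [14], and cannot be replaced by conditions on a bounded number of points of the graph. Section 4 shows that, with three constraints, a monotone⁺ variational inequality may need arbitrarily many variables to reproduce a dual that a strongly monotone bifunction produces with three, and may fail in every finite dimension. We do not know whether this can happen with two constraints.

## 2 Basic definitions and properties

Let $C\subseteq\mathbb R^m$ be a closed convex cone and $C^*=\{p:\langle p,z\rangle\ge0\ \forall z\in C\}$. A **bifunction** on a convex set $X$ is a continuous function $\Phi:X\times X\to\mathbb R$ that vanishes on the diagonal and is convex in its second argument. A **problem** with $n$ variables consists of a compact convex set $X\subset\mathbb R^n$, a bifunction $\Phi$ on $X$, and a continuous mapping $\Theta:X\to\mathbb R^m$ such that $\langle p,\Theta(\cdot)\rangle$ is convex for all $p\in C^*$. Its **dual mapping** is $\Omega(p)=\Theta(S(p))$, where
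$$S(p)=\{x\in X:\ \Phi(x,y)+\langle p,\Theta(y)-\Theta(x)\rangle\ge0\quad\forall y\in X\},\qquad p\in C^*.$$

Consider the inequality $\Phi(x,y)+\Phi(y,x)\le-\beta\|x-y\|^2$ on $X\times X$. The bifunction, or the problem, is **monotone** if this holds with $\beta=0$, and **strongly monotone** if it holds with $\beta>0$. Following [14], it is **monotone⁺** if it is monotone and
$$\Phi(x,y)+\Phi(y,x)=0\ \Rightarrow\ \Phi(x,z)=\Phi(x,y)+\Phi(y,z)\quad\forall z\in X.\tag{1}$$
A monotone multi-valued mapping $T$ is **monotone⁺** if $v\in T(p)$, $v'\in T(p')$ and $\langle v-v',p-p'\rangle=0$ imply $v\in T(p')$. Subdifferentials of convex functions have this property [10]. A single-valued mapping $G$ is **co-coercive** with modulus $\alpha$ if $\langle G(p)-G(p'),p-p'\rangle\ge\alpha\|G(p)-G(p')\|^2$ for all $p,p'$.

A problem is a **variational inequality** if
$$\Phi(x,y)=\langle F(x),y-x\rangle+f(y)-f(x),\tag{2}$$
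with $F$ single-valued and continuous, and $f$ convex and continuous. It is a **convex program** if $F=0$. The bifunction (2) is monotone⁺ whenever $F$ is, for instance when $F$ is strictly monotone or co-coercive.

A **data set** is a nonempty compact set $D\subset C^*\times\mathbb R^m$, with elements $s=(p_s,\theta_s)$. A problem **realizes** $D$ if $D$ lies in the graph of $\Omega$. Every $s\in D$ then has a **lift**, that is, a point $x\in S(p_s)$ with $\Theta(x)=\theta_s$. If $x$ lifts $s$ and $y$ lifts $t$, then
$$\Phi(x,y)+c(s,t)\ge0,\qquad\text{where}\quad c(s,t)=\langle p_s,\theta_t-\theta_s\rangle.\tag{3}$$
A **cycle** is a sequence $s_1,\dots,s_k,s_{k+1}=s_1$ in $D$, with repetitions allowed. Its **weight** is $\sum_i c(s_i,s_{i+1})$. By Rockafellar's theorem [16], $D$ is realized by a convex program if all weights are nonnegative.

Suppose that $D$ is the graph of $-T$ over a closed ball, where $T$ is monotone and upper semicontinuous with nonempty compact convex values. Such a mapping is maximal monotone within the open ball. A monotone problem that realizes $D$ therefore has $\Omega=-T$ there.

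We shall use four classical results.

(A) (Debrunner and Flor [6], with Zorn's lemma.) If $K\subset\mathbb R^m$ is nonempty, compact and convex, every monotone subset of $\mathbb R^m\times K$ extends to a monotone subset of $\mathbb R^m\times K$ with domain $\mathbb R^m$.

(B) (Kirszbraun [11], applied to $2G-I$.) A mapping that is co-coercive with modulus 1 on a subset of $\mathbb R^m$ extends to $\mathbb R^m$ with the same property.

(C) (Michael [15].) Let $u\le v$ be real functions on a metric space, with $u$ upper and $v$ lower semicontinuous. There is a continuous $w$ with $u\le w\le v$, and with $u<w<v$ wherever $u<v$.

(D) (Ky Fan [13].) Let $Z$ be a nonempty compact convex subset of a Hausdorff topological vector space. If $E$ is continuous on $Z\times Z$, concave in its first argument and zero on the diagonal, then $E(\cdot,z)\le0$ for some $z\in Z$.

## 3 Inverse Lagrangian Duality

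We first record that the monotone and co-coercive conclusions of [14] cannot be improved. The result is a Lipschitz variant of the representations in [9], [12].

**Proposition 1** *Let $\beta\ge0$ and $\tau>0$. Assume that the data set $D$ satisfies*
$$-\langle p_s-p_t,\theta_s-\theta_t\rangle\ge(\beta/\tau^2)\|\theta_s-\theta_t\|^2\quad\forall s,t\in D.$$
*Then $D$ is realized by a problem with $m$ variables, $\Theta(x)=\tau x$ and $\Phi(x,y)+\Phi(y,x)\le-\beta\|x-y\|^2$.*

**Proof.** Put $x_s=\theta_s/\tau$ and $u_s=-\tau p_s-\beta x_s$. The pairs $(x_s,u_s)$ form a monotone set, and $\|u_s\|\le L$ for some $L$. Extend this set by (A), with $K$ the ball of radius $L$, to a set $\mathcal M$. Define
$$\Psi(x,y)=\sup_{(a,u)\in\mathcal M}\big[\langle u,y-a\rangle-L\|x-a\|\big].$$
Each bracket is at most $L\|y-x\|$, and $a=x$ is allowed. Thus $\Psi$ is finite, Lipschitz, convex in $y$ and zero on the diagonal. It is monotone because, for $(a,u),(a',u')\in\mathcal M$,
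$$\langle u,y-a\rangle-L\|y-a'\|+\langle u',x-a'\rangle-L\|x-a\|\le\langle u-u',a'-a\rangle\le0.$$
Since $\Psi(x_s,y)\ge\langle u_s,y-x_s\rangle$, it suffices to take $\Phi(x,y)=\Psi(x,y)+\beta\langle x,y-x\rangle$ on a large ball. □

The monotone⁺ case requires two lemmas. The second provides a strictly concave function whose slopes at Dirac measures are as small as we please.

**Lemma 1** *Let a monotone⁺ problem realize $D$, and let $x,y$ lift points $s,t$ with $\theta_s=\theta_t$. Then $\Phi(x,\cdot)=\Phi(y,\cdot)$.*

**Proof.** By (3), both $\Phi(x,y)$ and $\Phi(y,x)$ are nonnegative. By monotonicity both vanish, and (1) applies. □

**Lemma 2** *Let $Q$ be a compact metric space and $\mathcal P(Q)$ its set of probability measures, with the weak\* topology. Let $\omega$ be continuous on $Q\times Q$, zero on the diagonal and positive elsewhere. There is a continuous, strictly concave function $H$ on $\mathcal P(Q)$ such that*
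$$0\le H(\lambda)\le\int\omega(a,b)\,d\lambda(a)\qquad\forall\lambda\in\mathcal P(Q),\ \forall b\in Q.\tag{4}$$

**Proof.** Consider the pairs of continuous functions $Q\to[0,1]$ with disjoint closed supports, and choose a uniformly dense sequence $(u_i,v_i)_{i\ge1}$ among them. Every $b$ is at least half the distance between the supports away from one of them. By compactness, there is therefore $\epsilon_i\in(0,1]$ such that, for every $b$, either $\epsilon_iu_i\le\omega(\cdot,b)$ or $\epsilon_iv_i\le\omega(\cdot,b)$.

Let $h(\xi,\eta)=\xi\eta/(\xi+\eta)$ on $\mathbb R^2_+$, with $h(0,0)=0$. Writing $\lambda(u)=\int u\,d\lambda$, put
$$H(\lambda)=\sum_i2^{-i}\epsilon_i\,h\big(\lambda(u_i),\lambda(v_i)\big).$$
This function is continuous, and (4) follows from $0\le h\le\min\{\xi,\eta\}$. The function $h$ is positively homogeneous and, for nonzero $(\xi,\eta)$ and $(\xi',\eta')$,
$$h(\xi+\xi',\eta+\eta')-h(\xi,\eta)-h(\xi',\eta')=\frac{(\xi\eta'-\xi'\eta)^2}{(\xi+\eta)(\xi'+\eta')(\xi+\eta+\xi'+\eta')}.$$
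Hence $H$ is concave. Equality at the midpoint of $\lambda$ and $\lambda'$ forces $\lambda(u_i)\lambda'(v_i)=\lambda'(u_i)\lambda(v_i)$ for all $i$. By density, this identity extends to indicators of disjoint compact sets, and by regularity to those of disjoint Borel sets. Applied to a set and its complement, it gives $\lambda=\lambda'$. □

We can now state the exact form of the monotone⁺ duality theorem.

**Theorem 1** *For a data set $D$, the following are equivalent.*

*(i) $D$ is realized by a monotone⁺ problem.*

*(ii) There are a continuous function $g$ on $D$ and an equivalence relation $\approx$, closed in $D\times D$, such that $\sigma(s,t)=c(s,t)+g(t)-g(s)$ satisfies*
$$\sigma(s,t)\ge0\qquad\text{if }s\approx t,\tag{5}$$
$$\sigma(s,t)+\sigma(t',s')>0\qquad\text{if }s\approx s',\ t\approx t',\ s\not\approx t.\tag{6}$$

*(iii) There is a monotone⁺ bifunction $\Phi$ on $\mathbb R^m$ with $\Phi(\theta_s,y)+\langle p_s,y-\theta_s\rangle\ge0$ for all $s\in D$ and $y\in\mathbb R^m$.*

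*(iv) There is a monotone⁺ bifunction $\Phi^*$ on $\mathbb R^m$ with $\Phi^*(p_s,q)+\langle\theta_s,q-p_s\rangle\ge0$ for all $s\in D$ and $q\in\mathbb R^m$.*

**Proof.** Statement (iii) implies (i): take $\Theta(x)=x$ on a large ball.

Assume (i). Fix $z_0\in X$ and put $\varphi_x=\Phi(x,\cdot)-\Phi(x,z_0)$, so that $\Phi(x,y)=\varphi_x(y)-\varphi_x(x)$. By (1), we have $\Phi(x,y)+\Phi(y,x)=0$ if and only if $\varphi_x=\varphi_y$. For a lift $x$ of $s$, set $\varphi_s=\varphi_x$ and $g(s)=\varphi_x(x)$. By Lemma 1, neither depends on the lift. The pairs $(s,x)$ with $x$ a lift of $s$ form a compact set. Thus $g$ and $s\mapsto\varphi_s$ (in the uniform norm) have compact graphs, and are continuous.

Define $s\approx t$ by $\varphi_s=\varphi_t$. If $y$ lifts $t$, inequality (3) reads $\sigma(s,t)\ge\varphi_t(y)-\varphi_s(y)$, which proves (5). In the situation of (6), let $x'$ lift $s'$. Then
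$$\sigma(s,t)+\sigma(t',s')\ge(\varphi_t-\varphi_s)(y)+(\varphi_s-\varphi_t)(x')=-\Phi(x',y)-\Phi(y,x')>0.$$
This proves (ii).

Now assume (ii). We shall attach a convex function to each class, and then mix these functions by solving a symmetric game. The quotient $Q=D/{\approx}$ is compact and metrizable. Write $[s]$ for the class of $s$, and let
$$\mu(a,b)=\min\{\sigma(s,t):[s]=a,\ [t]=b\}.$$
This function is lower semicontinuous and zero on the diagonal, and $\mu(a,b)+\mu(b,a)>0$ for $a\ne b$. Use (C) to insert $w$ between $-\mu(b,a)$ and $\mu(a,b)$, and put $\kappa(a,b)=\frac12(w(a,b)-w(b,a))$. Then $\kappa$ is continuous and skew-symmetric, and $\kappa<\mu$ off the diagonal. A second use of (C) gives a continuous $\nu$, zero on the diagonal, with $\kappa<\nu<\mu$ elsewhere.

Let $r=\max_s\|p_s\|$. The function
$$f_a(y)=\max_{\|p\|\le r}\ \min_{t\in D}\ \big[g(t)-\nu(a,[t])-\langle p,y-\theta_t\rangle\big]$$
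is continuous on $Q\times\mathbb R^m$. It is convex in $y$, since the inner minimum is affine in $y$. Moreover,
$$f_a(\theta_t)\le g(t)-\nu(a,[t]),\qquad f_{[s]}(y)\ge g(s)-\langle p_s,y-\theta_s\rangle.\tag{7}$$
The second inequality follows by taking $p=p_s$ and using $\nu([s],[t])\le\sigma(s,t)$. Together they give $f_{[s]}(\theta_s)=g(s)$.

Take $H$ from Lemma 2 with $\omega=\nu-\kappa$. Extend $\kappa$ bilinearly to measures, and put $U_y(\lambda)=\int f_a(y)\,d\lambda(a)+H(\lambda)$. By (D), for each $y\in\mathbb R^m$ there is $\lambda_y\in\mathcal P(Q)$ such that
$$U_y(\lambda)-U_y(\lambda_y)+\kappa(\lambda,\lambda_y)\le0\quad\forall\lambda\in\mathcal P(Q).\tag{8}$$
Write (8) at two points $x$ and $y$, with $\lambda=\bar\lambda=\frac12(\lambda_x+\lambda_y)$, and add. The terms in $\kappa$ cancel, and we obtain
$$\int\big(f_a(y)-f_a(x)\big)\,d(\lambda_x-\lambda_y)(a)\le-2\big[2H(\bar\lambda)-H(\lambda_x)-H(\lambda_y)\big].\tag{9}$$
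The right-hand side is negative unless $\lambda_x=\lambda_y$. Taking $x=y$ shows that the solution of (8) is unique. The mapping $y\mapsto\lambda_y$ has a closed graph and takes values in a compact set, so it is continuous. Hence
$$\Phi(x,y)=\int\big(f_a(y)-f_a(x)\big)\,d\lambda_x(a)$$
is a bifunction on $\mathbb R^m$. The left-hand side of (9) is $\Phi(x,y)+\Phi(y,x)$. It is nonpositive, and vanishes only if $\lambda_x=\lambda_y$, in which case the conclusion of (1) holds. Thus $\Phi$ is monotone⁺.

For $y=\theta_s$, the Dirac measure at $b=[s]$ solves (8). Indeed, $H$ vanishes at this measure by (4), and by (7) the left-hand side of (8) is at most $H(\lambda)-\int\omega(a,b)\,d\lambda(a)\le0$. Therefore
$$\Phi(\theta_s,y)=f_{[s]}(y)-g(s)\ge-\langle p_s,y-\theta_s\rangle\quad\forall y\in\mathbb R^m,$$
which is (iii).

Finally, exchange $p_s$ and $\theta_s$, and replace $g(s)$ by $-g(s)-\langle p_s,\theta_s\rangle$. This turns $\sigma(s,t)$ into $\sigma(t,s)$, and so preserves (ii). The equivalence of (ii) and (iii) for the exchanged data, with $C=\{0\}$, is the equivalence of (ii) and (iv). □

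Statement (iv) says that the dual is itself generated by a monotone⁺ bifunction. The weight of a cycle is also the sum of $\sigma$ along it, so (ii) has the following consequence.

> (P) A cycle within one class has nonnegative weight. A cycle that changes class exactly twice has positive weight.

For finite data, this property leads to a complete test.

**MERGING ALGORITHM (finite case)**

INITIAL STEP

Partition $D$ into singletons.

MERGING STEP

If every cycle that changes class exactly twice has positive weight, accept. Otherwise, take such a cycle of nonpositive weight and merge its two classes.

TEST STEP

If the new class contains a cycle of negative weight, reject. Otherwise, return to the merging step.

**Theorem 2** *A finite data set is realized by a monotone⁺ problem if and only if the merging algorithm accepts it. The algorithm requires a number of arithmetic operations polynomial in $|D|$ and $m$.*

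**Proof.** There are fewer than $|D|$ merges. Each step reduces to detecting negative cycles, computing shortest paths within classes, and enumerating pairs of arcs between two classes.

If $D$ is realized, then (P) shows by induction that every class formed by the algorithm lies within a class of $\approx$. By (P) again, the algorithm does not reject.

Conversely, suppose that it accepts. Every merging cycle then had weight zero. By splicing these cycles, each class is covered by a single cycle of weight zero within that class. On each class, let $-g$ be the shortest-path length from a fixed root. Then (5) holds, and $\sigma$ vanishes along the covering cycle. The sum in (6) is therefore the weight of a cycle that changes class exactly twice, and is positive. Theorem 1 applies. □

We next show that Theorem 1 strictly improves Theorem 2 of [14], and that no test on boundedly many points of the graph can replace it. The comparison of cycle weights with line integrals used below is familiar from Archer and Kleinberg [2].

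From now on we take $C=\{0\}$. The impossibility proofs also apply to translates of the data, and hence to inequality constraints.

**Theorem 3** *For every $k\ge2$, there is a bounded, upper semicontinuous mapping $T$ on $\mathbb R^2$, with nonempty compact convex values, such that*

*(i) $T$ is monotone⁺, and hence maximal monotone;*

*(ii) any $k$ points of the graph of $-T$ are realized by a convex program;*

*(iii) no monotone⁺ problem realizes the graph of $-T$ over the closed unit disc.*

**Proof.** Let $L=8k$ and $d_j=(\cos(2\pi j/L),\sin(2\pi j/L))$, with indices modulo $L$. Let $\psi_j(p)\in(-\pi,\pi]$ be the oriented angle from $d_j$ to $p$, with $\psi_j(0)=0$. Throughout, $\epsilon\in(0,1/(4\pi)]$ is sufficiently small in terms of $k$. Put
$$f_*(p)=\sqrt{1+\|p\|^2},\qquad f_j(p)=2\langle d_j,p\rangle-\epsilon\psi_j(p),\qquad W(p)=\frac{p^\perp}{\max\{\|p\|^2,1/36\}},$$
where $p^\perp$ is $p$ rotated by $\pi/2$. Let $f$ be the maximum of $f_*$ and the $f_j$, and call a function *active* where it equals $f$. Define $T(p)$ as the convex hull of the vectors $2d_j$ for active $f_j$, together with $\nabla f_*(p)+\epsilon W(p)$ if $f_*$ is active.

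The function $f_j$ is active only where $\langle d_j,p\rangle\ge3/8$. Near such points $\psi_j$ is smooth, with gradient $W$. The function $f_*$ is active only where $\|p\|<1$, and it alone is active where $\|p\|\le1/3$. It follows that $T$ is bounded and upper semicontinuous. Since $W$ is Lipschitz, $\nabla f_*+\epsilon W$ is strongly monotone with modulus $1/4$ on the unit disc.

(i) Near a point with $\|p\|>1/6$, let $\vartheta$ be a branch of the polar angle. There $f+\epsilon\vartheta$ is a maximum of affine functions and possibly of the locally convex function $f_*+\epsilon\vartheta$, and $T$ is its subdifferential. On the disc of radius $1/3$, $T$ is strongly monotone. Hence $T$ is locally monotone⁺.

Given $v\in T(p)$ and $v'\in T(p')$, subdivide $[p,p']$ finely by points $p_i$. Choose $v_i\in T(p_i)$, starting with $v$ and ending with $v'$. The numbers $\langle v_{i+1}-v_i,p'-p\rangle$ are nonnegative, so $T$ is monotone. If their sum vanishes, all of them do. Then $v\in T(p_i)$ implies $v\in T(p_{i+1})$ by the local property, and so $v\in T(p')$.

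(ii) It suffices to prove that $\sum_i\langle v_i,p_i-p_{i+1}\rangle\ge0$ whenever $v_i\in T(p_i)$, with indices modulo $k$. These sums are the weights of the cycles of length $k$, read backwards, and every cycle splits into simple ones. For $v\in T(p)$, put
$$B(p,v;p')=f(p')-f(p)+\epsilon\int_{[p,p']}W-\langle v,p'-p\rangle=\int_0^1\langle v(t)-v,p'-p\rangle\,dt,$$
where $v(t)\in T(p+t(p'-p))$. This is nonnegative by (i). If $\Gamma$ is the closed polygon with vertices $p_i$, then
$$\sum_i\langle v_i,p_i-p_{i+1}\rangle=\sum_iB(p_i,v_i;p_{i+1})-\epsilon\oint_\Gamma W.\tag{10}$$
Each edge contributes at most $\pi$ to $|\oint_\Gamma W|$, and $W$ is Lipschitz. Thus $|\oint_\Gamma W|\le A\min\{1,\Delta^2\}$, where $\Delta$ is the diameter of $\Gamma$ and $A$ depends only on $k$.

Suppose that $\Gamma$ meets the closed disc of radius $1/6$. Some edge then has a portion of length $\ell\ge\min\{1/6,\Delta\}/k$ in the disc of radius $1/3$. Strong monotonicity gives $B\ge\ell^2/8$ for that edge, so (10) is nonnegative for small $\epsilon$.

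Otherwise, $\oint_\Gamma W$ is $2\pi$ times the winding number of $\Gamma$ about the origin, which we may assume to be nonzero. Some edge $[p,p']$ then subtends an angle of at least $2\pi/k$. It suffices to bound $B(p,v;p')$ below by a positive constant depending only on $k$. Since $B$ is affine in $v$, we need only consider the generators of $T(p)$.

If $v=2d_j$, the activity of $f_j$ gives $|\psi_j(p)|\le2\pi/L$ for small $\epsilon$. The angle between $d_j$ and $p'$ is therefore at least $\pi/k$, and
$$B\ge2\max_l\langle d_l-d_j,p'\rangle-3\pi\epsilon\ge\tfrac13\big(\cos(\pi/L)-\cos(\pi/k)\big)-3\pi\epsilon.$$
If $v=\nabla f_*(p)+\epsilon W(p)$, then $\|p\|<1$ and, since $\|W\|\le6$,
$$B\ge\big[f_*(p')-f_*(p)-\langle\nabla f_*(p),p'-p\rangle\big]-\pi\epsilon-6\epsilon\|p'-p\|.$$
Here $\|p'-p\|\ge\frac13\sin(\pi/k)$. As $f_*$ is convex, and strongly convex on bounded sets, the bracket is at least $\|p'-p\|$ times a positive constant depending only on $k$. The required bound follows in both cases.

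(iii) For small $\epsilon$, only $f_j$ is active at $d_j$, and only $f_j$ and $f_{j+1}$ can be active on the unit arc from $d_j$ to $d_{j+1}$. Both are therefore active at some point $q_j$ of this arc, where
$$2\langle d_j-d_{j+1},q_j\rangle=2\pi\epsilon/L.$$
The points $s_j=(q_j,-2d_j)$ and $s'_j=(q_j,-2d_{j+1})$ lie in the graph of $-T$. The two-point cycles $(s_j,s'_j)$ and $(s'_j,s_{j+1})$ have weight zero. If the graph were realized, (P) would place all these points in one class. But $c(s'_j,s'_{j-1})=-2\pi\epsilon/L$, so this class would contain a cycle of weight $-2\pi\epsilon$, contrary to (P). □

## 4 Dual-based Lower Bounds

By Proposition 1 and Theorem 1, a bifunction never needs more than $m$ variables to realize its data. One might expect a variational inequality to do the same with a few auxiliary variables, as an epigraph variable does for a nonsmooth convex program. We show that this fails for $m=3$. The construction uses the neighborliness of the moment curve (Gale [8]). Bounding the size of a lifted formulation by a rank is in the spirit of Yannakakis [17].

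**Theorem 4** *For every even $N\ge2$, there is an affine, strongly monotone variational inequality on a simplex of $\mathbb R^N$, with three linear constraints, whose dual graph contains a finite set $D_N$ such that*

*(i) $D_N$ is realized by a strongly monotone problem with three variables;*

*(ii) every monotone⁺ variational inequality that realizes $D_N$ has at least $N$ variables.*

*Statement (ii) also holds for every copy $\{(\bar p+rp,\ \bar\theta+r'\theta):(p,\theta)\in D_N\}$ with $r,r'>0$.*

**Proof.** Let $X$ be the convex hull of $e_0=0$ and the unit vectors $e_1,\dots,e_N$. Let $\Theta$ be linear, with $\Theta(e_i)=\gamma_i=(i,i^2,i^3)$. Choose a skew-symmetric orthogonal matrix $J$, and put
$$\eta=\frac1{40N},\qquad M=\tfrac14J+\eta I,\qquad F(x)=(1^4,2^4,\dots,N^4)+Mx.$$
Then $F$ is strongly monotone, and all singular values of $M$ are at least $1/4$. For $0\le i,j\le N$, write
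$$K_{ij}=\langle F(e_i),e_j-e_i\rangle=j^4-i^4+\alpha_{ij},\qquad|\alpha_{ij}|\le\tfrac14+\eta.$$
For $i\ne j$, let $p_{ij}\in\mathbb R^3$ consist of the coefficients of $w,w^2,w^3$ in the monic quartic
$$q_{ij}(w)=(w-i)^2(w-j)^2+(\eta-\alpha_{ij})\frac{w-i}{j-i}.$$
Since $q_{ij}(i)=0$, we have
$$K_{il}+\langle p_{ij},\gamma_l-\gamma_i\rangle=q_{ij}(l)+\alpha_{il}.\tag{11}$$
The right-hand side equals $\eta$ for $l=j$. For $l\notin\{i,j\}$, it is at least
$$|l-i|\big(\tfrac34-2\eta\big)-\tfrac14-\eta>0.$$
Hence $S(p)=\{e_i\}$ and $\Omega(p)=\{\gamma_i\}$ for all $p$ near $p_{ij}$. Let $D_N=\{(p_{ij},\gamma_i):i\ne j\}$. Since $-\Omega$ is co-coercive [14, Theorem 3], statement (i) follows from Proposition 1.

Now let a monotone⁺ problem $(X',\Phi',\Theta')$ realize a copy of $D_N$. By Lemma 1, for fixed $i$, all lifts $x$ of the points indexed by $(i,j)$ have the same function $\Phi'(x,\cdot)$. Choose one of them, $x_i$, and set
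$$K'_{ij}=\frac{\Phi'(x_i,x_j)+\langle\bar p,\Theta'(x_j)-\Theta'(x_i)\rangle}{rr'}.$$
For $i\ne j$, inequality (3) and identity (11) give $K'_{ij}\ge K_{ij}-\eta$. Monotonicity then gives
$$K'_{ij}\le-K'_{ji}\le-K_{ji}+\eta\le K_{ij}+3\eta,$$
because $-K_{ij}-K_{ji}=\eta\|e_i-e_j\|^2\le2\eta$. Thus $|K'_{ij}-K_{ij}|\le3\eta$ for all $i,j$.

Consider the $N\times N$ matrix $Z$ with entries
$$Z_{ij}=K'_{ij}-K'_{i0}-K'_{0j},\qquad1\le i,j\le N.$$
The same combination of the $K_{ij}$ equals $\langle Me_i,e_j\rangle$. Therefore $\|Z-M^{\mathsf T}\|\le9\eta N<1/4$, and $Z$ is nonsingular. If $\Phi'$ has the form (2), with a mapping $F'$ in $n$ variables, then
$$rr'Z_{ij}=\langle F'(x_i)-F'(x_0),\,x_j-x_0\rangle.$$
This matrix has rank at most $n$, so $n\ge N$. □

These examples can be combined into a single smooth mapping.

**Theorem 5** *There is a $C^\infty$ mapping $G:\mathbb R^3\to\mathbb R^3$, co-coercive with modulus 1, such that $D=\{(p,-G(p)):\|p\|\le2\}$ is*

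*(i) realized by a strongly monotone problem with three variables and $\Theta(x)=x$;*

*(ii) realized by no monotone⁺ variational inequality, whatever its number of variables;*

*(iii) realized by no strongly monotone problem whose bifunction is continuously differentiable.*

**Proof.** For even $N\ge2$, let $u_N=(\cos2^{-N},\sin2^{-N},0)$. Let $B_N$ be the open ball with centre $u_N$ and radius $4^{-N}/100$, and put
$$E_N=\{p:\ \|p\|\le2,\ \langle u_N,p\rangle\le1-4^{-N}/10\}.$$
For even $N'\ne N$, we have $1-\langle u_N,u_{N'}\rangle\ge\frac3{16}4^{-\min\{N,N'\}}$. Hence $\langle u_N,p\rangle\le1-4^{-N}/6$ on $B_{N'}$, and $E_N$ contains a uniform neighbourhood of all the other balls. Moreover, $\langle u_N,p-p'\rangle$ has a positive lower bound for $p\in B_N$ and $p'\in E_N$.

Let $\Omega_N$ be the dual mapping of Theorem 4. It is bounded, and $-\Omega_N$ is co-coercive with some modulus $\beta_N>0$. Define $G_N=0$ on $E_N$ and
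$$G_N(p)=\zeta\Big(u_N-r\,\Omega_N\big((p-u_N)/r\big)\Big)\quad\text{on }B_N.$$
First choose $r>0$ so small that the *marked points* $u_N+rp_{ij}$ lie in $B_N$, and that $\langle G_N(p),p-p'\rangle/\zeta$ has a positive lower bound on $B_N\times E_N$. Since $\|G_N\|^2=O(\zeta^2)$, a sufficiently small $\zeta\in(0,\beta_N]$ then makes $G_N$ co-coercive with modulus 1 on $B_N\cup E_N$.

Extend $G_N$ by (B), and convolve it with a smooth probability density of small support. Averaging preserves co-coercivity with modulus 1. It also preserves the values at the marked points of all the balls, because $G_N$ is constant near its own marked points and zero on $E_N$.

Let $G=\sum_N\epsilon_NG_N$, with $\epsilon_N\in(0,2^{-N}]$ so small that the series and all its derivatives converge uniformly on compact sets. Since $\sum_N\epsilon_N\le1$, the mapping $G$ is co-coercive with modulus 1. Proposition 1 gives (i).

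At the marked points of $B_N$, we have
$$-G(u_N+rp_{ij})=\epsilon_N\zeta\,(r\gamma_i-u_N).$$
Thus $D$ contains a copy of every $D_N$, and (ii) follows from Theorem 4.

For (iii), suppose that such a bifunction $\Phi$ realizes $D$, and put $F(x)=\nabla_y\Phi(x,x)$. Convexity gives $\langle F(x),y-x\rangle\le\Phi(x,y)$, so $F$ is strongly monotone. If $x\in S(p)$, $y\in X$ and $0<t\le1$, then
$$\Phi(x,x+t(y-x))+t\langle p,\Theta(y)-\Theta(x)\rangle\ge0.$$
Dividing by $t$ and letting $t\to0$ shows that the variational inequality defined by $F$ realizes $D$. This contradicts (ii). □

The last result shows that, in Theorem 5, monotone⁺ cannot be weakened to monotone, $G$ cannot be analytic, and one constraint would not suffice.

**Proposition 2** *Let $D$ be a data set whose two-point cycles have nonnegative weight.*

*(i) $D$ is realized by a monotone variational inequality with $2m$ variables and Lipschitz $F$.*

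*(ii) If $D$ lies in the graph of $-G$, with $G$ real analytic and co-coercive on $\mathbb R^m$, then $D$ is realized by a strongly monotone variational inequality with at most $m$ variables.*

*(iii) If $m=1$, then $D$ is realized by a convex program.*

**Proof.** (i) By (B), there is a mapping $R$, co-coercive with modulus 1, such that $R(\theta_s-p_s)=\theta_s$ for all $s$. Put $\Theta(x,z)=x$ and
$$F(x,z)=\big(x+z-2R(z),\ R(z)-x\big).$$
Writing $\Delta$ for the difference between two points, we have $\langle\Delta F,(\Delta x,\Delta z)\rangle\ge\|\Delta x-\Delta R\|^2$. Since $F(\theta_s,\theta_s-p_s)=(-p_s,0)$, this problem realizes $D$ on a large ball.

(ii) The level sets of the maximal monotone mapping $G$ are convex. Thus, by analyticity, $G(p)=G(p+d)$ makes $G$ constant on the line $p+\mathbb Rd$. Monotonicity then makes $\langle G(\cdot),d\rangle$ constant, and co-coercivity makes $G$ constant on every parallel line. Such directions $d$ form a subspace; let $V$ be its orthogonal complement.

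The mapping $G-G(0)$ is injective and maximal monotone from $V$ to $V$. Its range is open by invariance of domain, and is convex because the interior of the range of a maximal monotone mapping is convex. Its inverse $F$ is continuous and strongly monotone. It suffices to take $\Theta(x)=-x-G(0)$ on the convex hull of the points $G(p_s)-G(0)$.

(iii) Monotone subsets of $\mathbb R\times\mathbb R$ are cyclically monotone, so all cycles have nonnegative weight. □
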